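# Generative Market Equilibrium Models with Logarithmically Many Parameters via Market-Clearing Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Shi, Sun and Zhang showed that tanh networks with $\tilde O(1/\varepsilon)$ non-zero parameters reproduce the returns, volatilities and strategies of an equilibrium with trading costs to accuracy $3\sqrt\varepsilon$, on a random time interval that shrinks with $\varepsilon$. We prove that $O(\log(1/\varepsilon))$ parameters give accuracy $\varepsilon$ on the whole trading horizon, with any prescribed probability below one. The equilibrium feedback need only be locally Lipschitz, and the leading constant is quadratic in the dimension. Such a bound is impossible for networks that approximate the feedback map as a function. Our networks instead use an arbitrarily small market-clearing residual and the low-order digits of one position as memory. The logarithmic order is optimal for ReLU and softsign networks. For tanh networks it is optimal up to the exponent of the logarithm.

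**Key words.** Radner equilibrium, trading costs, controlled neural SDEs, approximation rates, lower bounds.

## 1. Introduction

In an equilibrium model with trading costs, returns and volatilities must be found together with the strategies of all agents. The resulting systems rarely have explicit solutions, and their dimension grows with the number of agents. The Reinforced-GAN of Kratsios, Shi, Sun and Zhang [11] represents the strategies by a generator network and the price characteristics by a discriminator network. We ask how large these networks have to be.

The main theorem of [11], Theorem 3.3, answers this for short times. With $\tilde O(1/\varepsilon)$ non-zero parameters, the error stays below $3\sqrt\varepsilon$ up to a stopping time $\tau$, with probability $1-c\sqrt\varepsilon$. The proof confines the state to a small cube, and the stopping time it produces has $\mathbb E[\tau]=O(\varepsilon)$.

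On a fixed horizon, Kwossek, Prömel and Teichmann [12] give error bounds for neural SDEs. Bokanowski, Chassagneux, Scaratti and Warin [3] do so for neural feedback in time-discretized control problems. Both reduce the problem to approximating a function by a network. For $C^s$ functions of $k$ variables, a ReLU architecture then needs at least of order $\varepsilon^{-k/(2s)}$ parameters [17]. The VC bounds of [9] force a similar power law for tanh. Dimension-free exponents are known under structural hypotheses on the coefficients [5, 7], with sizes polynomial in $1/\varepsilon$.

**Contributions.** We show that a market needs neither a short horizon nor such structural hypotheses. Theorem 3.2 compares with [11] as follows, where $D$ is the total dimension of the state, the control and the noise.

| | [11, Theorem 3.3] | Theorem 3.2, localized | Theorem 3.2, whole horizon |
|---|---|---|---|
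| Horizon | shrinks with $\varepsilon$ | exit time of any fixed ball | any fixed $T$ |
| Error | $3\sqrt\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
| Failure probability | $c\sqrt\varepsilon$ | $\varepsilon$ | any fixed $\delta$; also $\varepsilon$ for globally Lipschitz data |
| Parameters as $\varepsilon\to0$ | $\tilde O(1/\varepsilon)$ | $O(D^2\log\frac1\varepsilon)$ | $O(D^2\log\frac1\varepsilon)$ |

We also drop the recurrence and exit-time assumptions of [11], and its condition on the initialization error of prices and adjoint processes. Theorem 3.4 covers path-dependent equilibria. Theorem 4.1 gives a smooth equilibrium for which the logarithmic order cannot be improved with ReLU or softsign networks. For tanh, our lower bound is $(\log(1/\varepsilon))^{1/3}$.

The closest results in spirit trade parameters for running time by iterating a small network [1, 8, 19]. Those networks have a hidden state and may compute for a long time before they answer. Ours has no hidden state and must be accurate at every instant. Its only means of computing is to perturb the trades it is supposed to reproduce.

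Several ingredients are borrowed:

- Reading a table from one real weight goes back to Siegelmann and Sontag [14] and to the bit extraction of [2].
- Iterating a map by two alternating relaxations is Branicky's device [4].
- The sawtooth and squaring networks are due to Telgarsky [15] and Yarotsky [17].
- The passage from ReLU to sigmoidal activations follows Zhang, Lu and Zhao [20].
- The idea that a controller can send information through the state goes back at least to Witsenhausen [16].

**Organization of the Paper.** Section 2 recalls the market and states the assumptions. Section 3 describes the networks and the guarantees, and Section 4 gives the lower bound. Appendices A and B contain the proofs.

**Notation.** The filtration $(\mathscr F_t)_{t\le T}$ is the augmented filtration of a $d$-dimensional Brownian motion $B$, so initial values are deterministic. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms, and treat matrices as vectors. Superscripts denote coordinates. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

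## 2. Market Equilibrium Models

### 2.1. Risk Sharing Economy

We use the economy of [11, Section 2]. There are $N\ge2$ agents, a safe asset with interest rate $r$, and $m\ge1$ risky assets with
$$dS_t=(rS_t+\mu_t)\,dt+\sigma_t\,dB_t,\qquad S_T=\mathfrak S .$$
Agent $n$ chooses trading rates and consumption, $a_n=(\dot\varphi_n,c_n)$. The positions satisfy
$$d\varphi_{n,t}=\dot\varphi_{n,t}\,dt, \tag{2.1}$$
with given initial values $\varphi_0=(\varphi_{n,0})_{n\le N}$. Each agent has a wealth process $W_n$ and an adjoint pair $(Y_n,Z_n)$, with $Y_n\in\mathbb R^{m+1}$.

As in [11, Appendix B], we collect $(\varphi_n,W_n,Y_n)_{n\le N}$, $S$ and any exogenous factors in a state $E\in\mathbb R^{d_E}$. We collect $(a_n,Z_n)_{n\le N}$, $\mu$ and $\sigma$ in a control $\alpha\in\mathbb R^{d_\alpha}$. Then
$$dE_t=\mu^E(t,E_t,\alpha_t,B_t)\,dt+\sigma^E(t,E_t,\alpha_t,B_t)\,dB_t. \tag{2.2}$$
Put $D=d_E+d_\alpha+d$.

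In [11], positions are recorded relative to a reference position chosen by the user. We record the positions themselves. The two conventions differ by an affine change of variables when the reference is affine in $(t,B_t)$, as it is in all the examples of [11].

### 2.2. Equilibrium

In a Radner equilibrium, every agent acts optimally and the market clears. We take one as given, with control $\alpha^*$, continuous state $E^*$ on $[0,T]$, and initial value $e_0^*$. Market clearing means
$$\sum_{n=1}^N\dot\varphi^*_{n,t}=0,\qquad t\in[0,T]. \tag{2.3}$$

**Assumption 2.1 (Locally Lipschitz Feedback).** We have $\alpha_t^*=\alpha^*(t,\Xi_t)$, where $\Xi=(E^*,B)$. Write the resulting closed-loop equation as
$$d\Xi_t=\mu^\Xi(t,\Xi_t)\,dt+\sigma^\Xi(t,\Xi_t)\,dB_t,$$
and let $\Psi=(\mu^\Xi,\sigma^\Xi,\alpha^*)$. For each $M>0$ there are $H_M\ge1$ and $L_M\ge0$ such that, for $\|x\|,\|x'\|\le M$,
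$$\|\Psi(t,x)\|\le H_M,\qquad \|\Psi(t,x)-\Psi(t',x')\|\le H_M|t-t'|^{1/2}+L_M\|x-x'\| .$$
We call the data *globally Lipschitz* if $\sup_ML_M<\infty$ and $H_M=O(1+M)$.

The analysis in [11] uses Lipschitz $\mu^E,\sigma^E$ and a smooth, locally Lipschitz $\alpha^*$. These conditions imply Assumption 2.1.

## 3. Light Networks for Equilibrium Models

### 3.1. Generator and Discriminator

A $\rho$-MLP is a composition of affine maps, with $\rho$ applied coordinatewise between consecutive maps. Its *size* is the number of its non-zero weights and biases. We allow ReLU and the activations considered in [11].

**Definition 3.1.** A function $\rho:\mathbb R\to\mathbb R$ is *non-degenerate sigmoidal* if it is bounded and Lipschitz, has distinct limits at $\pm\infty$, and is twice differentiable at some $u_0$ with $\rho''(u_0)\ne0$.

Examples are $\tanh$ and the softsign function $u/(1+|u|)$.

In [11, Appendix B] the approximate control is an MLP of $(t,\hat E_t,B_t)$. Our networks read only the positions among the coordinates of $\hat E$:
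$$\hat\alpha_t=F(t,\hat\varphi_t,B_t),\qquad \hat\varphi_0=\varphi_0. \tag{3.1}$$
Here $\hat\varphi$ follows (2.1) with the trading rates contained in $\hat\alpha$. Since $F$ is Lipschitz, this equation has a unique solution for each path of $B$, and $\hat\alpha$ is continuous and adapted. The generator and the discriminator are the $(a_n,Z_n)_n$-block and the $(\mu,\sigma)$-block of $F$.

### 3.2. Market Clearing as Memory

The construction rests on the following idea. By (2.3), the aggregate position in the first asset is constant in equilibrium. A network can therefore store a number in a tiny deviation from this constant, and change that number by trading at a tiny rate.

A second number can be stored in the position of Agent 1. If that agent trades at a rate taken from a grid, the position returns to a lattice at regular times. The offset from the lattice is then free to carry information.

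We divide time into short cycles. For most of a cycle, the leading digits of the first number specify the current control. Meanwhile its trailing digits and the second number look up the next control in a table. At the end of the cycle, the second number briefly takes over the output while the first is rewritten. The table has polynomially many entries in $1/\varepsilon$, but a clock with that many ticks needs only logarithmically many parameters.

### 3.3. Theoretical Guarantees

For $M>\|e_0^*\|$, let
$$\tau_M=T\wedge\inf\{t:\|\Xi_t\|\ge M\},\qquad c_M=\log\Big(D+M+H_M+L_M+T+\frac1T\Big)+L_M^2T(1+T).$$

**Theorem 3.2 (Main Approximation Guarantee).** *Let Assumption 2.1 hold, and let $\rho$ be ReLU or non-degenerate sigmoidal. For all $\varepsilon,\delta\in(0,\frac12]$ and $M>\|e_0^*\|$, there is a $\rho$-MLP $F$ with*
$$\operatorname{size}(F)\le CD^2\Big(\log\frac1{\varepsilon\delta}+c_M\Big)$$
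*whose control (3.1) satisfies*
$$\mathbb P\Big(\sup_{0\le t\le\tau_M}\|\hat\alpha_t-\alpha^*_t\|_1\le\varepsilon\Big)\ge1-\delta. \tag{3.2}$$

***Light Networks on the Whole Horizon.*** *Inequality (3.2) can be achieved with $T$ in place of $\tau_M$ and with*

1. *size at most $CD^2\log(1/\varepsilon)+c(\delta)$, where $c(\delta)$ does not depend on $\varepsilon$;*
2. *size at most $CD^2\log(1/(\varepsilon\delta))+c$ if the data are globally Lipschitz, where $c$ depends on neither $\varepsilon$ nor $\delta$.*

*For ReLU, all parameters can be taken in $[-2,2]$.*

The norm in (3.2) dominates the error $\|\hat\mu-\mu\|+\|\hat\sigma-\sigma\|+\sum_n\|\hat a_n-a_n\|$ used in [11]. Since $F$ reads neither $\hat S$ nor $\hat Y$, these may be initialized, or reset later, with arbitrary errors. One run started at time $0$ thus covers every window $[t,t+\Delta T]\subset[0,T]$.

Under the Lipschitz hypothesis of [11], the state is approximated as well.

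**Corollary 3.3 (Approximation of the State).** *Suppose also that $\mu^E$ and $\sigma^E$ are Lipschitz. Let $F$ satisfy (3.2) up to $\tau\in\{\tau_M,T\}$. Let $\hat E$ solve (2.2) with control $\hat\alpha$, from an initial value $\hat e_0$ whose positions are $\varphi_0$. Then, for every $\zeta>0$,*
$$\mathbb P\Big(\sup_{t\le\tau}\|\hat E_t-E_t^*\|>\zeta\Big)\le\delta+c\,\frac{\varepsilon^2+\|\hat e_0-e_0^*\|^2}{\zeta^2},$$
*where $c$ depends only on $T$ and the Lipschitz constants.*

The same memory lets feedback networks follow equilibria that have no feedback form.

**Theorem 3.4 (Path-Dependent Equilibria).** *Replace Assumption 2.1 by the condition $\alpha_t^*=f(t,B_{\cdot\wedge t})$, where*
$$\|f(t,x)-f(t',x')\|\le L\Big(|t-t'|^{1/2}+\sup_{u\le T}\|x_u-x'_u\|\Big)$$
*for continuous paths $x,x'$. Then (3.2) holds on $[0,T]$ for a $\rho$-MLP of size $O\big(\varepsilon^{-2}\log^2(1/(\varepsilon\delta))\big)$.*

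So the budget of [11], namely $\tilde O(1/\varepsilon)$ parameters for accuracy $\sqrt\varepsilon$, suffices on the whole horizon even in this non-Markovian setting.

**Remark 3.5.** Like [11, Theorem 3.3], these results count real parameters of a continuous-time system. They do not bound the number of bits. One of our parameters holds a whole table, and the construction relies on exact arithmetic. For sigmoidal $\rho$ we do not bound the magnitude of the weights. We make no claim about training, coarse time grids, or controlled SDEs that lack the structure (2.1) and (2.3).

## 4. Optimality for LQ Preferences

Consider two agents and one risky asset in zero net supply, with $r=0$ and $d=10$. Endowments, consumption, initial positions and initial wealth are zero. The agents have the linear-quadratic (LQ) preferences of [11, Example 2.1],
$$J_n(\dot\varphi)=\mathbb E\int_0^T\Big(\varphi_t\mu_t-\frac{\gamma_n}2\|\varphi_t\sigma_t\|^2-\frac12\dot\varphi_t^2\Big)dt,\qquad \gamma_n>0 .$$
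The dividend is $\mathfrak S=g(B_T)$, where $\nabla g$ and all its derivatives are bounded.

Set $S_t=\mathbb E[g(B_T)\mid\mathscr F_t]$. Then $\mu=0$ and $\sigma_t=\mathbb E[\nabla g(B_T)\mid\mathscr F_t]$. Since $J_n\le0=J_n(0)$, not trading is optimal, and this is a Radner equilibrium. Its feedback is smooth, Assumption 2.1 holds, and $d_E=9$.

**Theorem 4.1 (Lower Bound).** *For every $T>0$ there are such a $g$ and constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, let $F$ be a $\rho$-MLP with arbitrary real parameters, and let $\hat E_T$ be any $\mathbb R^{d_E}$-valued random variable. If*
$$\mathbb P\big(\|F(T,\hat E_T,B_T)-\alpha_T^*\|_1\le\varepsilon\big)\ge\tfrac12,$$
*then*
$$\operatorname{size}(F)\ge\begin{cases}c\log(1/\varepsilon)&\text{for ReLU and softsign},\\ c\,(\log(1/\varepsilon))^{1/3}&\text{for }\tanh.\end{cases}$$

Since $\hat E_T$ is arbitrary, the bound applies to every way of storing information in the state.

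## 5. Conclusion

For Markovian equilibria with locally Lipschitz feedback, logarithmically many parameters suffice on any fixed horizon and in any dimension. This order is optimal for ReLU and for softsign, so it cannot be improved over the class of activations in [11]. For tanh itself, we leave open the exact exponent of the logarithm, which lies between $1/3$ and $1$.

## Appendix A. Convergence Analysis

### A.1. Finite Controllers

For an integer $\ell\ge1$, let $h=2^{-\ell}$ and $\mathbb G=h\mathbb Z\cap[-2^\ell,2^\ell)$. We code $jh\in\mathbb G$ by the $(2\ell+1)$-bit integer $j+4^\ell$. Let $\langle x\rangle$ be the point of $h\mathbb Z$ nearest to $x$, with ties rounded up. Let $[x]$ be the point of $\mathbb G$ nearest to $\langle x\rangle$. Both operations act coordinatewise. For an integer $K\ge1$, put $\eta=T/K$ and $t_k=k\eta$. We always require
$$2^\ell\ge\max\{K,\ d,\ 1/T,\ 4dT,\ \|\varphi_0\|_1\}. \tag{A.1}$$

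**Definition A.1.** A *controller* with parameters $(\ell,K,I)$ is a recursion
$$\mathsf m_{k+1}=\Phi_k(\mathsf m_k,[B_{t_k}]),\qquad v_k=o_k(\mathsf m_k),\qquad 0\le k<K .$$
Here $\mathsf m_k\in\{0,1\}^I$, $v_k\in\mathbb G^{d_\alpha}$, the value $\mathsf m_0$ is deterministic, and the maps $\Phi_k,o_k$ are arbitrary. We set $v_{-1}=v_0$.

The controller *tracks* a continuous process $\beta$ at level $(\varepsilon,\delta)$ if $h\le\min\{\varepsilon/(10D),\delta/4\}$ and, with probability at least $1-\delta/2$,
$$\|v_k-\beta_t\|_\infty\le\frac{\varepsilon}{10D}\qquad\text{for all }k<K,\ t\in[t_k,t_{k+1}]. \tag{A.2}$$

**Lemma A.2 (Controllers with Little Memory).** *Let Assumption 2.1 hold and put $\Theta=e^{c_M}/(\varepsilon\delta)$. There is a controller with $\ell\le C\log\Theta$ and $I\le CD\ell$ that tracks, at level $(\varepsilon,\delta)$, a continuous process equal to $\alpha^*$ on $[0,\tau_M]$.*

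The next lemma is the main step. Its size bound does not depend on the complexity of $\Phi_k$ and $o_k$.

**Lemma A.3 (Running a Controller in the Positions).** *Let $\rho$ be ReLU or non-degenerate sigmoidal. For every controller there are a $\rho$-MLP $F$ of size at most $CD(I+D\ell)$ and an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-2h$ on which the following holds. For all $k<K$, all $t\in[t_k,t_{k+1}]$, and every coordinate $i$ other than that of $\dot\varphi_N^1$,*
$$|\hat\alpha_t^i-v_k^i|\le|v_k^i-v_{k-1}^i|+2h,\qquad\Big|\sum_{n=1}^N\dot{\hat\varphi}^1_{n,t}\Big|\le2h. \tag{A.3}$$
*For ReLU, all parameters lie in $[-2,2]$.*

**Setup of Neural Networks.** A *circuit* is a layered computation. Each gate returns $c_0+c_1x_1+c_2x_2$ or its positive part, where $x_1,x_2$ are two entries of the preceding layer and $|c_i|\le2$. Storing each value $x$ as $(x_+,(-x)_+)$ turns a circuit into a ReLU-MLP with parameters in $[-2,2]$. Its size and its number of neurons are at most $C\cdot\text{width}\cdot\text{depth}$.

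For $Q=2^w$ with $w\ge8$, define
$$\begin{aligned}
\operatorname{clip}(x;c)&=\max\{-c,\min\{x,c\}\},&\operatorname{tri}(x)&=\operatorname{dist}(x,\mathbb Z),\\
\operatorname{saw}(x)&=\operatorname{tri}(x+\tfrac14)-\tfrac14,&\operatorname{rd}(x)&=x-\operatorname{clip}\big(Q\operatorname{saw}(x);\operatorname{tri}(x)\big).
\end{aligned}$$
Let $\operatorname{sq}$ be the piecewise linear interpolant of $x^2$ at the integers, and let $\operatorname{mul}(j,x)=\frac14\big(\operatorname{sq}(x+j)-\operatorname{sq}(x-j)\big)$.

**Lemma A.4 (Exact Arithmetic).** *Circuits of width $C$ and depth $Cw$ compute $\max$, $\min$, $\operatorname{clip}$, and addition of or multiplication by a constant of modulus at most $Q^{20}$. Such circuits also compute $\operatorname{tri}$, $\operatorname{saw}$, $\operatorname{rd}$ and $\operatorname{sq}$ on $[-Q^5,Q^5]$. For $j\in\mathbb Z$:*

1. *$\operatorname{saw}(j+y)=\operatorname{sign}(y)\min\{|y|,\frac12-|y|\}$ if $|y|\le\frac12$.*
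2. *$\operatorname{rd}(j+y)=j$ if $|y|\le\frac12-\frac1{2Q}$.*
3. *$\lfloor j/2^i\rfloor=\operatorname{rd}\big(2^{-i}(j+\frac12)-\frac12\big)$ for $i=0,\dots,w$.*
4. *$\operatorname{mul}(j,x)=jx$ for all real $x$.*

### A.2. Proofs

**Proof of Lemma A.4.** Maxima and minima take a bounded number of gates, and large constants are obtained by repeated doubling. Let $\mathsf T(\xi)=(1-|2\xi-1|)_+$, $n=5w+1$ and $\xi=2^{-n}|x|$. For $|x|\le2^n$ we have the standard identities (see [15] and [17, Proposition 2])
$$\operatorname{tri}(x)=\tfrac12\mathsf T^{\circ(n+1)}(\xi),\qquad\operatorname{sq}(x)=4^n\Big(\xi-\sum_{i=1}^n4^{-i}\,\mathsf T^{\circ i}(\xi)\Big).$$
These give the required circuits.

Item 1 follows from the definition. For $y$ as in item 2, it gives $Q|\operatorname{saw}(j+y)|\ge\min\{Q|y|,\frac12\}\ge|y|$, so the clipped term equals $y$. Item 3 is a case of item 2. Item 4 holds because $\operatorname{sq}(x)-x^2$ is $1$-periodic. ∎

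**Proof of Lemma A.3.** Steps 1–6 treat ReLU and prove (A.3) with $h$ in place of $2h$. Step 7 changes the activation. Order the coordinates so that $\alpha^1=\dot\varphi_1^1$.

**Step 1 - Words and the Table.** Let
$$w=(\ell+1)+I+(d_\alpha+d)(2\ell+1),\qquad Q=2^w\ge2^{5\ell+3}\ge256 .$$
A *word* is an integer in $[0,Q)$. Its binary digits hold a step number, a memory state, an output and, in the lowest $d(2\ell+1)$ places, an observation.

Let $z_k$ be the word of $(k,\mathsf m_k,v_k,[B_{t_k}])$. Let $q_k$ be the same word with all observation bits set to zero, where $v_K:=0$. The word $q_0$ is deterministic. Since $z_k$ determines $q_{k+1}$, there is a map $\Phi$ from words to words with $q_{k+1}=\Phi(z_k)$ for all $k<K$. Set $z_{-1}=q_0$.

By Lemma A.4(3), a circuit $V:\mathbb R\to\mathbb R^{d_\alpha}$ of width $CD$ and depth $Cw$ extracts the output from a word:
$$V(z_k)=V(q_k)=v_k/h\in\mathbb Z^{d_\alpha}.$$
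We clip its values so that $\|V\|_\infty\le Q$ on all of $\mathbb R$. For $b\in\mathbb R^d$, put
$$\operatorname{code}(b)=\sum_{i=1}^d2^{(i-1)(2\ell+1)}\big(\operatorname{rd}(b^i/h)+4^\ell\big).$$

The map $\operatorname{sh}(x)=2\operatorname{tri}(8Qx)$ is $16Q$-Lipschitz. It sends each interval $[\frac i{16Q},\frac{i+1}{16Q}]$ onto $[0,1]$. Choosing preimages backwards from $\theta_Q$, we find $\theta_0,\dots,\theta_Q\in[0,1]$ such that
$$\theta_{i+1}=\operatorname{sh}(\theta_i),\qquad 0\le Q\theta_{i+1}-\Phi(i)\le\tfrac1{16},\qquad 0\le i<Q. \tag{A.4}$$
Of these numbers, only $\theta_0$ enters the network.

**Step 2 - The Network.** Set
$$A=16Q^3,\qquad\lambda=\frac1{4A},\qquad\omega=\frac{\lambda}{32Q^2},\qquad A'=\frac{Q^2}\omega,\qquad\Gamma=2QA' .$$
From the input $(t,\varphi,b)$, compute the rescaled time $u=t/\eta$ and two registers,
$$P=\frac{\lambda q_0}Q+\frac{\varphi_1^1-\varphi_{1,0}^1}{h\eta},\qquad R=q_0+\frac\Gamma{h\eta}\sum_{n=1}^N(\varphi_n^1-\varphi_{n,0}^1).$$
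Decode the registers by
$$\begin{aligned}
z&=\operatorname{rd}(R),&x&=8(R-z),\\
q&=\operatorname{rd}\big(Q\operatorname{saw}(P)/\lambda\big),&y&=\operatorname{saw}\big(P-\operatorname{mul}(V^1(z),\operatorname{tri}(u))\big)/\lambda .
\end{aligned}$$
Define four switches $\chi_1,\chi_2,\chi_+,\chi_-$ by
$$\begin{gathered}
\Delta=\operatorname{tri}(u-2\omega)/\omega,\qquad\chi_1=\Gamma(2-\Delta)_+,\qquad\chi_2=\Gamma(1-\Delta)_+,\\
\kappa=\min\big\{4Q\operatorname{tri}(u)-Q,\ \ Q+z+1-4Q\operatorname{tri}(u),\ \ 4Q\operatorname{saw}(u)\big\},\\
\chi_\pm=\Gamma\big(\min\{\kappa,\pm\operatorname{saw}(4Qu)\}\big)_+ .
\end{gathered}$$
With clip acting coordinatewise, let
$$\begin{aligned}
U&=V(z)+\operatorname{clip}\big(V(q)-V(z);\chi_1\big),\\
F_P&=U^1+\lambda\operatorname{clip}\big(A(\operatorname{sh}(x)-y);\chi_+\big),\\
F_R&=\tfrac18\operatorname{clip}\big(A(y-x);\chi_-\big)+\operatorname{clip}\big(A'(q+\operatorname{code}(b)+\tfrac18\theta_0-R);\chi_2\big).
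\end{aligned}$$
The network outputs
$$\dot{\hat\varphi}_1^1=hF_P,\qquad\dot{\hat\varphi}_N^1=\frac h\Gamma F_R-\sum_{n<N}\dot{\hat\varphi}_n^1,$$
and $\hat\alpha^i=hU^i$ in every other coordinate. Along (3.1), the registers therefore solve the closed system
$$\frac{dP}{du}=F_P,\qquad\frac{dR}{du}=F_R,\qquad P(0)=\frac{\lambda q_0}Q,\quad R(0)=q_0. \tag{A.5}$$

By (A.1), $1/(h\eta)\le2^{3\ell}\le Q$, so every constant above has modulus at most $Q^{20}$. The computation has a bounded number of stages. Each stage is either at most $CD$ parallel operations from Lemma A.4 or a sum of at most $w$ terms. Hence it is a circuit of width $CD$ and depth $Cw$, which gives the size bound.

In the network, tri, saw, rd and sq stand for their circuits. The trajectory found below has $|P|\le Q^2$, $|R|\le Q$, $u\le Q$ and $\|B_t/h\|_\infty\le Q$. All arguments therefore lie in $[-Q^5,Q^5]$, where these circuits are exact.

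**Step 3 - The Good Event.** Let $\mathcal G$ be the event that, for all $k<K$ and $i\le d$,

- (a) $\sup_{t\le T}|B_t^i|\le2^{\ell-1}$;
- (b) $\operatorname{dist}(B_{t_k}^i/h,\ \mathbb Z+\frac12)\ge1/Q$;
- (c) $|B_t^i-B_{t_k}^i|\le h/(2Q)$ for $t\in[t_k,t_k+4\omega\eta]$.

By Doob's inequality, (a) fails for some $i$ with probability at most $4dTh^2\le h$.

Condition (b) holds for $k=0$. For $k\ge1$, the variable $B_{t_k}^i/h$ is Gaussian with variance at least $\eta/h^2\ge1$. Its density modulo $1$ is therefore at most $2$, and (b) fails for a given pair $(k,i)$ with probability at most $4/Q$.

By Doob's inequality, (c) fails for a given pair with probability at most $16Q^2\omega\eta/h^2\le1/Q$. Since $5Kd/Q\le h$, we obtain $\mathbb P(\mathcal G)\ge1-2h$.

On $\mathcal G$, Lemma A.4(2) gives
$$q_k+\operatorname{code}(B_t)=z_k\qquad\text{for }u\in[k,k+4\omega]. \tag{A.6}$$
Fix a path in $\mathcal G$. We prove by induction on $k$ that
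$$P(k)=j_k+\lambda y_k^*\ \text{ with }j_k\in\mathbb Z,\ |Qy_k^*-q_k|\le\tfrac18,\qquad|R(k)-z_{k-1}|\le\tfrac14. \tag{A.7}$$
This holds for $k=0$. Assume it for some $k<K$.

We use the following elementary *relaxation property*. Suppose that $\xi'=\operatorname{clip}(a(c-\xi);\chi(u))$ on an interval, with constants $a>0$ and $c$, and with $\chi\ge0$. Then $\xi$ moves monotonically towards $c$ and does not cross it. If $\chi\ge a|\xi_{\rm start}-c|$ on a subinterval of length $Q^2/a$, then the clip is inactive there, and
$$|\xi_{\rm end}-c|\le e^{-Q^2}|\xi_{\rm start}-c| .$$

**Step 4 - Rewriting the Word.** Let $u\in[k,k+4\omega]$. The first term in the definition of $\kappa$ is negative, so $\chi_\pm=0$. Each $U^i$ lies between $V^i(z)$ and $V^i(q)$, so $|F_P|\le Q$. Thus $P$ moves by at most $4\omega Q=\lambda/(8Q)$. By (A.7),
$$\operatorname{saw}(P)=P-j_k,\qquad|Q\operatorname{saw}(P)/\lambda-q_k|\le\tfrac14 .$$
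Hence $q=q_k$ throughout. We split the interval into three parts.

On $[k,k+\omega]$ we have $\chi_2=0$. So $R$ is constant and $z=z_{k-1}$. Therefore $hU^i$ lies between $v_{k-1}^i$ and $v_k^i$.

On $[k+\omega,k+3\omega]$ we have $\chi_1\ge\Gamma\ge2Q$. So $hU=hV(q_k)=v_k$, whatever the value of $z$. By (A.6), $R$ relaxes towards $z_k+\theta_0/8$, from a distance of at most $Q$. Also $\chi_2\ge\Gamma/2=QA'$ on a subinterval of length $\omega=Q^2/A'$. Hence
$$|R(k+3\omega)-z_k-\theta_0/8|\le Qe^{-Q^2}. \tag{A.8}$$

On $[k+3\omega,k+4\omega]$ the register $R$ is again constant, now with $z=z_k$. Since $V(z_k)=V(q_k)$, we still have $hU=v_k$.

**Step 5 - Reading the Table.** Let $u\in[k+4\omega,k+1]$, so that $\chi_1=\chi_2=0$. Introduce $\tilde x,\tilde y$ by
$$R=z_k+\tilde x/8,\qquad P=j_k+V^1(z_k)(u-k)+\lambda\tilde y .$$
At $u=k+4\omega$, Step 4 gives $|\tilde x-\theta_0|\le8Qe^{-Q^2}$ and $|\tilde y-y_k^*|\le1/(4Q)$. In particular $(\tilde x,\tilde y)\in[-1,2]^2$.

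Whenever $(\tilde x,\tilde y)\in[-1,2]^2$, Lemma A.4 gives $z=z_k$, $x=\tilde x$ and $hU=v_k$. If also $u\le k+\frac12$, then $\operatorname{tri}(u)=u-k$ and so $y=\tilde y$.

Outside $[k+\frac14,k+\frac12]$ we have $\kappa\le0$. Inside this interval, write $u=k+\frac14+\frac\vartheta{4Q}$ with $0\le\vartheta\le Q$. Since $z_k+1\le Q$, we get $\kappa=\min\{\vartheta,z_k+1-\vartheta\}$. This is at least $|\operatorname{saw}(\vartheta)|$ for $\vartheta\le z_k+1$, and negative afterwards. Therefore
$$\chi_\pm=\Gamma(\pm\operatorname{saw}(\vartheta))_+\ \text{ for }0\le\vartheta\le z_k+1,\qquad\chi_\pm=0\ \text{ at all other times}.$$
With these switches, (A.5) restricted to the square $[-1,2]^2$ becomes
$$\tilde y'=\operatorname{clip}\big(A(\operatorname{sh}(\tilde x)-\tilde y);\chi_+\big),\qquad\tilde x'=\operatorname{clip}\big(A(\tilde y-\tilde x);\chi_-\big). \tag{A.9}$$
In (A.9) only one variable moves at a time, and it moves towards a point of $[-1,2]$. So the square is invariant. By uniqueness for (A.5), the solution of (A.9) describes the actual trajectory on all of $[k+4\omega,k+1]$.

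Call $\vartheta\in[i-1,i]$ the $i$-th *tick*, for $1\le i\le z_k+1$. In its first half $\tilde y$ relaxes towards $\operatorname{sh}(\tilde x)$, and in its second half $\tilde x$ relaxes towards $\tilde y$. In each half, the initial distance is at most $3$. The active switch is at least $\Gamma/8\ge3A$ on a $u$-interval of length $1/(16Q)=Q^2/A$.

Let $\tilde x_i,\tilde y_i$ be the values after $i$ ticks. The relaxation property gives
$$|\tilde y_i-\operatorname{sh}(\tilde x_{i-1})|\le3e^{-Q^2},\qquad|\tilde x_i-\tilde y_i|\le3e^{-Q^2}.$$
By (A.4), (A.8) and induction on $i$,
$$\max\{|\tilde x_i-\theta_i|,|\tilde y_i-\theta_i|\}\le16Q|\tilde x_{i-1}-\theta_{i-1}|+6e^{-Q^2}\le(32Q)^{i+1}e^{-Q^2}\le\frac1{32Q}.$$
The last inequality uses $i\le Q$ and $(Q+2)\log(32Q)\le Q^2$, which holds for $Q\ge256$.

After tick $z_k+1$ both variables are constant. By (A.4),
$$|Q\tilde y-q_{k+1}|=|Q\tilde y-\Phi(z_k)|\le\tfrac1{32}+\tfrac1{16}<\tfrac18 .$$
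Also $|R-z_k|\le\frac14$, and $j_{k+1}=j_k+V^1(z_k)$ is an integer. This proves (A.7) for $k+1$.

**Step 6 - The Outputs.** We have shown that $hU^i$ lies between $v_{k-1}^i$ and $v_k^i$ throughout cycle $k$. Moreover $|F_P-U^1|\le3\lambda A\le1$. The switches $\chi_2$ and $\chi_-$ are at most $\Gamma$ and are never positive together, so $|F_R|\le\Gamma$. This gives (A.3) with $h$ in place of $2h$. It also gives $|P|\le1+K(Q+1)\le Q^2$, as used in Step 2.

**Step 7 - Sigmoidal Activations.** Let $\rho$ be non-degenerate sigmoidal, with limits $\rho_\pm$. It is Lipschitz and non-constant, so $\rho'(u_1)$ exists and is non-zero for some $u_1$. Define
$$\iota_j(x)=\frac{\rho(u_1+x/j)-\rho(u_1)}{\rho'(u_1)/j},\qquad\mathsf H_j(x)=\frac{\rho(jx)-\rho_-}{\rho_+-\rho_-},$$
$$\varsigma_j(x)=\frac{\rho(u_0+x/j)+\rho(u_0-x/j)-2\rho(u_0)}{\rho''(u_0)/j^2}.$$
As $j\to\infty$, we have $\iota_j(x)\to x$ and $\varsigma_j(x)\to x^2$ locally uniformly. The $\mathsf H_j$ are uniformly bounded and converge to $\mathbf 1_{x>0}$ uniformly outside each neighbourhood of $0$. Hence
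$$\tfrac14\big(\varsigma_j(\iota_j(x)+\mathsf H_j(x))-\varsigma_j(\iota_j(x)-\mathsf H_j(x))\big)\longrightarrow x_+$$
locally uniformly. The left side is a $\rho$-MLP with hidden layers of widths $2$ and $4$.

Substitute it for every neuron of the ReLU network $F$, and merge adjacent affine maps. Each weight becomes at most eight weights, and each neuron adds boundedly many parameters. We obtain $\rho$-MLPs $F_j$ of size at most $CDw$ that converge to $F$ locally uniformly.

On $\mathcal G$, the ReLU trajectory $(t,\hat\varphi_t,B_t)$ stays in a deterministic compact set. Let $\epsilon_j\to0$ be the supremum of $\|F_j-F\|$ over the closed $1$-neighbourhood of this set. Let $L_F$ be a Lipschitz constant of $F$.

By Gronwall's inequality, the positions generated by $F_j$ and $F$ differ by at most $\epsilon_jTe^{L_FT}$ until their distance reaches $1$. For large $j$ it never does. Thus the two controls differ by at most $h$ in $\|\cdot\|_1$, uniformly on $[0,T]\times\mathcal G$, for some deterministic $j$. This proves (A.3). ∎

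**Proof of Lemma A.2.** Write $H=H_M$ and $L=L_M$. Each of $D$, $M$, $H$, $L$, $T$, $1/T$, $1/\varepsilon$, $1/\delta$ and $e^{L^2T(1+T)}$ is at most $\Theta$, and $\Theta\ge4$.

**Step 1 - Localization.** Let $\tilde\Psi=(\tilde\mu,\tilde\sigma,\tilde\alpha)$ be $\Psi$ composed with the projection onto the closed ball of radius $M$. It satisfies the bounds of Assumption 2.1 globally, with constants $H$ and $L$. Let $\tilde\Xi$ solve the corresponding SDE from $\Xi_0$, and put $\beta_t=\tilde\alpha(t,\tilde\Xi_t)$. By pathwise uniqueness, $\beta=\alpha^*$ on $[0,\tau_M]$.

**Step 2 - A Rounded Euler Scheme.** Let $K\ge\max\{2,T\}$ be a power of two, and choose $\ell$ so that $h=K^{-2}$. Define $\xi_0=\langle\Xi_0\rangle$ and
$$\xi_{k+1}=\Big\langle\xi_k+\tilde\mu(t_k,\xi_k)\eta+\tilde\sigma(t_k,\xi_k)\big(\langle B_{t_{k+1}}\rangle-\langle B_{t_k}\rangle\big)\Big\rangle .$$
Set $v_k=\langle\tilde\alpha(t_{k'},\xi_{k'})\rangle$, where $k'=\max\{k-1,0\}$.

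Each step differs from an exact Euler step by a vector of norm at most $2HDh$. All rounding errors together, including the initial one, are at most $3HD/K$.

Let $\mathcal E_k=\mathbb E\max_{i\le k}\|\tilde\Xi_{t_i}-\xi_i\|^2$. For $t\in[t_i,t_{i+1}]$ we have $\mathbb E\|\tilde\Xi_t-\tilde\Xi_{t_i}\|^2\le4H^2\eta$. The Cauchy–Schwarz and Doob inequalities give
$$\begin{aligned}
\mathcal E_k&\le3(T+4)\sum_{i<k}\int_{t_i}^{t_{i+1}}\mathbb E\|\tilde\Psi(t,\tilde\Xi_t)-\tilde\Psi(t_i,\xi_i)\|^2dt+\frac{27H^2D^2}{K^2}\\
&\le9(T+4)L^2\eta\sum_{i<k}\mathcal E_i+\frac{\Theta^C}K .
\end{aligned}$$
The discrete Gronwall inequality yields $\mathcal E_K\le\Theta^C/K$.

Let $\operatorname{osc}=\max_k\sup_{t\in[t_k,t_{k+1}]}\|\tilde\Xi_t-\tilde\Xi_{t_k}\|$. The Burkholder–Davis–Gundy inequality gives $\mathbb E[\operatorname{osc}^4]\le K\Theta^C\eta^2\le\Theta^C/K$. For $t\in[t_k,t_{k+1}]$,
$$\|v_k-\beta_t\|_\infty\le h+H\sqrt{2\eta}+L\Big(2\operatorname{osc}+\max_i\|\tilde\Xi_{t_i}-\xi_i\|\Big).$$
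The right side does not depend on $k$ or $t$, and its expectation is at most $\Theta^CK^{-1/4}$.

**Step 3 - Finite Memory.** Replace $\langle\cdot\rangle$ by $[\cdot]$ throughout. The scheme becomes a controller with memory $\mathsf m_k=(\xi_{k'},[B_{t_{k'}}])$, so $I=(d_E+2d)(2\ell+1)$.

The two schemes agree unless a rounded quantity of the first leaves $\mathbb G$. The largest modulus of these quantities has expectation at most $\Theta^C$. Since $2^\ell=K^2$, the schemes differ with probability at most $\Theta^C/K^2$.

By Markov's inequality, (A.2) therefore fails with probability at most $\Theta^CK^{-1/4}$. Take $K\in[\Theta^{C_0},2\Theta^{C_0}]$ with a large absolute constant $C_0$. Then this probability is at most $\delta/2$, and (A.1) and the condition on $h$ hold. ∎

**Proof of Theorem 3.2.** Apply Lemma A.3 to the controller of Lemma A.2. The network has size at most $CD^2\log\Theta$, which is the stated bound.

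With probability at least $1-\delta/2-2h\ge1-\delta$, both (A.2) and (A.3) hold. Put $\varepsilon'=\varepsilon/(10D)$, so $h\le\varepsilon'$. Applying (A.2) at $t_k$ to the two adjacent intervals gives $\|v_k-v_{k-1}\|_\infty\le2\varepsilon'$. Hence $|\hat\alpha_t^i-\beta_t^i|\le5\varepsilon'$ in every coordinate except that of $\dot\varphi_N^1$.

For $t\le\tau_M$ we have $\beta_t=\alpha_t^*$. By (2.3) and (A.3), the error in the remaining coordinate is at most $5(N-1)\varepsilon'+2h\le5N\varepsilon'$. Thus
$$\|\hat\alpha_t-\alpha_t^*\|_1\le5(d_\alpha+N)\varepsilon'\le\varepsilon,$$
which proves (3.2).

The paths of $\Xi$ are bounded on $[0,T]$, so $\mathbb P(\tau_M<T)\le\delta/2$ for some $M$ independent of $\varepsilon$. Using this $M$, and $\delta/2$ in place of $\delta$, proves item 1.

For globally Lipschitz data, $\mathbb E\sup_{t\le T}\|\Xi_t\|^2<\infty$. We may then take $M$ to be a constant multiple of $\delta^{-1/2}$. This gives $c_M\le\log(1/\delta)+O(1)$ and proves item 2. ∎

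**Proof of Corollary 3.3.** Let $\tau'=\tau\wedge\inf\{t:\|\hat\alpha_t-\alpha_t^*\|_1>\varepsilon\}$, so that $\mathbb P(\tau'<\tau)\le\delta$. Put $\mathcal E(t)=\mathbb E\sup_{u\le t\wedge\tau'}\|\hat E_u-E_u^*\|^2$. After the usual localization, the Cauchy–Schwarz and Doob inequalities give
$$\mathcal E(t)\le3\|\hat e_0-e_0^*\|^2+c\int_0^t\big(\mathcal E(u)+\varepsilon^2\big)\,du .$$
The claim follows from Gronwall's and Markov's inequalities. ∎

**Proof of Theorem 3.4.** Here $c$ denotes constants that do not depend on $\varepsilon$, $\delta$, $K$ or $\ell$. Let the controller store all past observations, so $I=Kd(2\ell+1)$. Let $B^{(k)}$ interpolate $[B_{t_0}],\dots,[B_{t_{k-1}}]$ linearly and be constant afterwards, with $B^{(0)}=0$. Set $v_k=[f(t_k,B^{(k)})]$.

By the reflection principle and Doob's inequality, with probability at least $1-\delta/2$,
$$\max_k\sup_{t\in[t_k,t_{k+1}]}\|B_t-B_{t_k}\|_\infty\le\sqrt{2\eta\log(16Kd/\delta)},\qquad\sup_{t\le T}\|B_t\|\le c\,\delta^{-1/2}.$$
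If $2^\ell$ is at least a sufficiently large multiple of $\delta^{-1/2}$, no truncation to $\mathbb G$ occurs on this event. Then, for $t\in[t_k,t_{k+1}]$,
$$\|v_k-\alpha_t^*\|_\infty\le c\Big(h+\sqrt{K^{-1}\log(16Kd/\delta)}\Big).$$
So we can satisfy (A.1) and track $\alpha^*$ at level $(\varepsilon,\delta)$ with
$$K=O\Big(\varepsilon^{-2}\log\frac1{\varepsilon\delta}\Big),\qquad\ell=O\Big(\log\frac1{\varepsilon\delta}\Big).$$
Apply Lemma A.3 and conclude as in the proof of (3.2). ∎

## Appendix B. Analysis of the Lower Bound

### B.1. Bounds on Connected Components

We use two classical results.

**Fact B.1 (Milnor [13, Theorem 2]).** A subset of $\mathbb R^n$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)^{n-1}$ connected components.

**Fact B.2 (Khovanskii [10]; a weakened form of [6, Corollary 3.3]).** Let $v_1,\dots,v_r$ be analytic functions on $\mathbb R^n$. Suppose that each first partial derivative of $v_i$ is a polynomial of degree at most $k_1\ge1$ in the coordinates and $v_1,\dots,v_i$. Consider finitely many polynomials of degree at most $k_2\ge1$ in the coordinates and $v_1,\dots,v_r$. Their common zero set has at most $2^{r^2+1}(2n(k_1+k_2))^{n+r}$ connected components.

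We pass from components to volumes by a grid version of Vitushkin's argument (see [18]), which we give in full.

### B.2. Proofs

**Proof of Theorem 4.1.** Constants $C$ may now depend on $T$. Let $a=1$ for ReLU and softsign, and $a=3$ for tanh. Write $F^\sigma$ for the ten volatility outputs of a network, and recall that $\sigma_T=\nabla g(B_T)$. Fix an integer $p\ge2$ and $\zeta\in(0,1]$.

**Step 1 - Counting Components.** Take a network of size at most $p$ and delete the neurons with no non-zero outgoing weight. At most $p$ hidden neurons remain. There are thus at most $2^{Cp^2}$ possible patterns of non-zero parameters.

Fix a pattern and points $\mathbf b=(b_1,\dots,b_{2p})$ in $\mathbb R^{10}$. With $\vartheta\in\mathbb R^p$ denoting the parameters and $e_\nu\in\mathbb R^9$, define the locally Lipschitz map
$$G:\mathbb R^{19p}\to\mathbb R^{20p},\qquad G(\vartheta,e_1,\dots,e_{2p})=\big(F_\vartheta^\sigma(T,e_\nu,b_\nu)\big)_{\nu\le2p}.$$
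Call a set obtained by fixing the values of some coordinates of $G$ a *fibre*. We claim that every fibre has at most $2^{Cp^{a+1}}$ components.

Computing $G$ involves at most $2p^2$ neuron evaluations $v=\rho(x)$. Each pre-activation $x$, and each output, is a polynomial of degree at most $2$ in the variables and the earlier values $v$.

For ReLU and softsign, add two variables $v,y$ for each evaluation. Impose $y^4=x^2$, so that $y^2=|x|$. Also impose $2v=x+y^2$ for ReLU, or $v(1+y^2)=x$ for softsign. The fibre is then the projection of an algebraic set defined by equations of degree at most $4$ in at most $Cp^2$ variables. Fact B.1 gives the claim.

For tanh we have $\partial v=(1-v^2)\,\partial x$, so the degree of the derivatives grows by at most $3$ per layer. Fact B.2 applies with $n=19p$, $r\le2p^2$, $k_1\le Cp$ and $k_2=2$. It gives $2^{Cp^4}$, as claimed.

**Step 2 - A Volume Bound.** Let $\mathcal A$ be the image of $G$. Its projection onto any $19p+1$ coordinates is a Lebesgue null set. We can therefore translate the cubical grid of mesh $\zeta$ so that $\mathcal A$ meets no face of codimension greater than $19p$.

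Consider a grid cube that meets both $\mathcal A$ and $[-2,2]^{20p}$. Choose a face $\mathsf f$ of minimal dimension that meets $\mathcal A$, allowing the cube itself. The relative boundary of $\mathsf f$ misses $\mathcal A$. Hence the relative interior of $\mathsf f$ contains a whole component of $\mathcal A\cap\operatorname{aff}(\mathsf f)$. This intersection is the image of a fibre, so it has at most $2^{Cp^{a+1}}$ components.

There are at most $2^{20p}(7/\zeta)^{19p}$ possible affine hulls. Distinct faces with the same hull have disjoint relative interiors, and each face belongs to at most $2^{20p}$ cubes. So the number of such cubes is at most $2^{Cp^{a+1}}\zeta^{-19p}$.

Let $\mathcal U(\mathbf b)$ be the set of points of $[-1,1]^{20p}$ whose $\|\cdot\|_\infty$-distance from $\mathcal A$ is less than $\zeta$ for some pattern. Enlarging each cube to side $3\zeta$ and summing over patterns gives
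$$\operatorname{vol}\,\mathcal U(\mathbf b)\le2^{Cp^{a+1}}\zeta^p. \tag{B.1}$$

**Step 3 - A Random Dividend.** Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,1]$, and supported in $[-1,2]$. On an auxiliary space with probability $\mathbf P$, let $U_{ijl}$ be independent and uniform on $[-1,1]$. Put $g(b)=\sum_{i=1}^{10}g_i(b^i)$, where $g_i(0)=0$ and
$$g_i'(x)=\frac18\sum_{j\ge1}2^{-j^2}\sum_{l\in\mathbb Z}U_{ijl}\,\psi(2^jx-l).$$
For every realization, $|g_i'|\le1$ and all higher derivatives are bounded.

Let $j\ge1$ be the least integer with $2^j\ge480p/\sqrt T$. Call $\mathbf b$ *separated* if $|b_\nu^i-b_{\nu'}^i|>3\cdot2^{-j}$ for all $i$ and all $\nu\ne\nu'$.

For separated $\mathbf b$, the coefficient $U_{ijl}$ with $l=\lfloor2^jb_\nu^i\rfloor$ affects exactly one coordinate of $(\nabla g(b_\nu))_\nu$. Conditionally on all coefficients not of this form, this vector is uniform on a cube of side $2^{-j^2}/4$. Its density is therefore at most $(4\cdot2^{j^2})^{20p}\le2^{Cp^2}$.

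Let $\gamma$ be the law of $B_T$, and define
$$\pi_{p,\zeta}(g)=\gamma^{\otimes2p}\big\{\mathbf b\text{ separated}:\ (\nabla g(b_\nu))_\nu\in\mathcal U(\mathbf b)\big\}.$$
The distance condition defining $\mathcal U(\mathbf b)$ is open jointly in $\mathbf b$ and the point, so Fubini's theorem applies. With (B.1) and Markov's inequality it gives, for some constant $C_1$,
$$\mathbf P\big(\pi_{p,\zeta}(g)\ge16^{-p}\big)\le\big(2^{C_1p^a}\zeta\big)^p .$$
Take $\zeta_k=2^{-k}$ and $p_k=\lfloor(k/(2C_1))^{1/a}\rfloor$. Once $p_k\ge2$, the right side is at most $2^{-k}$. By the Borel–Cantelli lemma we can fix one $g$ such that, for all three activations,
$$\pi_{p_k,\zeta_k}(g)<16^{-p_k}\qquad\text{for all large }k. \tag{B.2}$$

**Step 4 - Conclusion.** Let $F$ satisfy the hypothesis of the theorem. Choose $k$ with $2^{-k-1}\le\varepsilon<2^{-k}$, and take $\varepsilon_0$ so small that (B.2) applies. Suppose that $\operatorname{size}(F)\le p=p_k$. The open set
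$$\mathcal O=\big\{b:\ \|F^\sigma(T,e,b)-\nabla g(b)\|_\infty<\zeta_k\text{ for some }e\in\mathbb R^9\big\}$$
has $\gamma(\mathcal O)\ge\frac12$.

Draw $b_1,\dots,b_{2p}$ independently from $\gamma$. Each coordinate has density at most $1/\sqrt T$. Given the earlier points, the next one therefore violates separation with probability at most
$$10\cdot2p\cdot6\cdot2^{-j}/\sqrt T\le\tfrac14 .$$
So with probability at least $4^{-2p}$, the points are separated and all lie in $\mathcal O$. In that case $(\nabla g(b_\nu))_\nu\in\mathcal U(\mathbf b)$. This contradicts (B.2).

Hence $\operatorname{size}(F)>p_k\ge c\,(\log(1/\varepsilon))^{1/a}$. ∎
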